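\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rp}{R_{\mathrm{pol}}}
\newcommand{\e}{\mathbf{e}}

\title{Bellman KKT Geometry Without Coverage:\\
Sharp {\L}ojasiewicz Exponents for Tabular Policy Optimization}
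\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the initial distribution of a discounted MDP does not cover the state space, a small KKT residual no longer implies a nearly optimal policy. We determine what it does imply. In an MDP with $n$ decision states, every direct tabular policy with stationarity residual $R$ lies within $O(R^{1/(n-1)})$ of an exactly stationary policy whose return differs by $O(R^{n/(n-1)})$. Both exponents are optimal. The {\L}ojasiewicz exponent of the return is therefore at most $1-1/n$, whereas general semialgebraic bounds are exponentially close to one. At every local maximizer the exponent is exactly $1-1/h$, where $h$ is the largest size of a minimal set of unused actions that can change the return. For almost every reward function it is at most $1/2$ at all stationary policies. Near a local maximizer with $h\ge3$, the worst-case return error of Bellman-ADMM and of projected policy gradient is $\Theta(k^{-h/(h-2)})$. On any fixed MDP with $n\ge3$, both methods with exact data reach squared KKT residual $\epsilon$ in $O(\epsilon^{-(n-2)/(2n-2)})$ iterations, in place of $O(\epsilon^{-1})$, and this order is attained. The last-iterate rates persist under Markov sampling with polynomially growing batches. If states share parameters, the exponent can be as large as $1-2^{-\Omega(n)}$.
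\end{abstract}

\section{Introduction}
First-order methods for reinforcement learning drive a stationarity residual to zero, and a second argument must turn that residual into a statement about the policy. The usual argument is gradient domination. It needs the current policy to visit the states that an optimal policy visits~\cite{agarwal}. This coverage condition can fail as soon as training starts from a single state.

Peng~\cite{peng} treats the Bellman equation as a constraint and proves that a proximal ADMM reaches squared KKT residual $\epsilon$ in $O(\epsilon^{-1})$ iterations for any training distribution. Two examples in that paper show what can go wrong without coverage. In the first, a stationary policy is suboptimal. In the second, a chain of three decisions has policies with return gap of order $t^3$ and residual of order $t^2$, so the gap is not bounded by the squared residual~\cite[Propositions 6.5 and 6.6]{peng}. The chain is used there to justify an additional curvature assumption.

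We ask whether the chain is the worst case. How degenerate can a KKT point of an MDP be, and which feature of the MDP decides this? The KKT conditions form a system of quadratic equations and inequalities, and the order of degeneracy of such systems can be exponential in their size. We show that for the Bellman system it is at most linear, and that the chain is extremal among all MDPs with the same number of decision states.

The main device is to delete every action of probability below $\delta$. For a policy with residual $R$, this changes the return by $O(\delta R)$. Every decision state that remains reachable had occupancy at least of order $\delta^{n-1}$, so its remaining actions had advantage $O(R/\delta^{n-1})$. When $\delta$ is a large multiple of $R^{1/(n-1)}$, these advantages are too small to separate two deterministic policies, and all remaining policies have the same return.

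We obtain four results. First, we prove sharp global error bounds for the return and for the distance to the KKT set, with no assumption on the MDP or its initial distribution. Second, we bound the {\L}ojasiewicz exponent at each stationary policy by a combinatorial depth, with equality at every local maximizer. Third, we deduce convergence of the whole Bellman-ADMM sequence, last-iterate rates, an improved iteration complexity, and matching lower bounds. Fourth, we show that exponential degeneracy does occur once parameters are shared between states.

\section{Related Work}
\paragraph{Policy optimization under coverage.}
Gradient domination gives global rates for projected policy gradient~\cite{agarwal,xiao}, and a nonuniform {\L}ojasiewicz inequality plays the same part for softmax policies~\cite{mei}. When all states are visited, projected policy gradient terminates finitely, in both discounted~\cite{liu} and finite-horizon~\cite{hu} models. These results assume a finite mismatch coefficient or a lower bound on occupancy. Full support corresponds to depth one in our classification. The closest work is~\cite{peng}, from which we take the KKT residual, the algorithm, its descent estimate, and the chain.

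\paragraph{Geometry of the return.}
Vanishing gradients on a chain appear already in~\cite[Proposition 4.1]{agarwal}. The set of value functions is a finite union of polytopes~\cite{dadashi}, which suggests our use of Hoffman's bound in value space. M\"uller and Mont\'ufar~\cite{muller} study the return as a rational function and bound its number of critical points. We know of no earlier upper bound on the degeneracy of uncovered stationary policies beyond the general ones below.

\paragraph{Effective {\L}ojasiewicz inequalities.}
A polynomial of degree $d$ in $N$ variables has gradient exponent at most $1-1/(d(3d-3)^{N-1})$~\cite{dk}. Error bounds for polynomial systems also deteriorate exponentially with dimension~\cite{lmp,basu}, as they must in general~\cite{kollar}. Recent explicit rates on products of simplices rely on these bounds~\cite{lin}. That work also deletes actions and renormalizes, in order to apply the general inequality on a face. Calculus rules give better exponents for other structured problems~\cite{lipong,josz}. The passage from an exponent to an upper bound on the rate is standard~\cite{ab,fgp}.

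\begin{table}[t]
\centering\small
\caption{Guarantees for direct tabular policies. Iteration counts are for squared KKT residual $\epsilon$. In the last row $n\ge3$, the data are exact, and constants depend on the MDP.}
\begin{tabularx}{\textwidth}{@{}l l X X@{}}
\toprule
Ref. & Coverage & Geometry & Algorithmic guarantee\\
\midrule
\cite{agarwal,xiao,liu} & Required & Gradient domination & Global rates; finite termination\\
\cite{peng} & Not required & Exponent $1/2$ can fail & $O(\epsilon^{-1})$ iterations\\
\cite{dk,lmp,ab} & Not required & Exponent exponentially close to $1$ & Iterate rate $k^{-c}$ with $c$ exponentially small\\
This paper & Not required & Exponent at most $1-1/n$, attained & Iterate rate $k^{-1/(n-2)}$ and $O(\epsilon^{-(n-2)/(2n-2)})$ iterations, both attained\\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem Formulation and Algorithms}
Consider a finite MDP with states $\cS$, action sets $\cA_s$, transitions $P$, rewards $r$, discount $\gamma\in(0,1)$, and an arbitrary initial distribution $\mu$. Write $|\cA|=\max_s|\cA_s|$. A \emph{decision state} has at least two actions, and $n\ge2$ is the number of decision states. The policy set $\Pi$ is the product of the simplices over the sets $\cA_s$. With $P_\pi$ and $r_\pi$ the averaged transitions and rewards, put
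\[
M_\pi=I-\gamma P_\pi,\qquad V^\pi=M_\pi^{-1}r_\pi,\qquad
\lambda^\pi=M_\pi^{-\trans}\mu,\qquad J(\pi)=\mu^\trans V^\pi .
\]
For any vector $V$, let $Q_V(s,a)=r(s,a)+\gamma P(\cdot\mid s,a)^\trans V$ and $A_V(s,a)=Q_V(s,a)-V_s$. We write $Q^\pi$ and $A^\pi$ when $V=V^\pi$. The gradient $\nabla J(\pi)$ has entries $\lambda^\pi_sQ^\pi(s,a)$. The constrained problem is to minimize $-\mu^\trans V$ subject to $R(\pi,V):=M_\pi V-r_\pi=0$.

\begin{definition}[Residuals and exponent]
Let $N_\Pi$ be the normal cone. For $z=(\pi,V,\lambda)$ define
\begin{align*}
\Rp(\pi)&=\dist(\nabla J(\pi),N_\Pi(\pi)),\\
G(z)&=\dist^2\big((\lambda_sQ_V(s,a))_{s,a},N_\Pi(\pi)\big)+\|M_\pi^\trans\lambda-\mu\|^2+\|R(\pi,V)\|^2 .
\end{align*}
A policy $\bar\pi$ is stationary if $\Rp(\bar\pi)=0$. Its {\L}ojasiewicz exponent $\theta(\bar\pi)$ is the infimum of the $\theta\ge0$ for which $|J(\pi)-J(\bar\pi)|^\theta\le C\Rp(\pi)$ holds, with some $C$, at all $\pi$ near $\bar\pi$ with $J(\pi)\ne J(\bar\pi)$.
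\end{definition}

The point $z(\pi)=(\pi,V^\pi,\lambda^\pi)$ satisfies $G(z(\pi))=\Rp(\pi)^2$. The KKT points are exactly the points $z(\bar\pi)$ with $\bar\pi$ stationary.

\subsection{Bellman-ADMM}
Let $\cL_\beta(z)=-\mu^\trans V+\langle\lambda,R(\pi,V)\rangle+\frac\beta2\|R(\pi,V)\|^2$. Iteration $k$ of the method of~\cite{peng} uses one empirical model $(\widehat P_k,\widehat r_k)$ with stochastic rows. Hats denote quantities computed in that model:
\begin{align*}
\pi^{k+1}&=\arg\min_{\pi\in\Pi}\ \widehat\cL_{\beta,k}(\pi,V^k,\lambda^k)+\tfrac1{2\eta_\pi}\|\pi-\pi^k\|^2,\\
V^{k+1}&=\arg\min_V\ \widehat\cL_{\beta,k}(\pi^{k+1},V,\lambda^k)+\tfrac1{2\eta_V}\|V-V^k\|^2,\\
\lambda^{k+1}&=\lambda^k+\beta\widehat R_k(\pi^{k+1},V^{k+1}).
\end{align*}
Let $\bar\kappa$ bound the norms of all true and empirical matrices $M_\pi^{-1}$, and let $L_M$ be a Lipschitz constant of $\pi\mapsto M_\pi$. We keep the parameter condition of~\cite{peng}:
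\begin{equation}
\beta>\max\{60\bar\kappa^2/\eta_V,\ 30\eta_\pi\bar\kappa^4L_M^2\|\mu\|^2\}.
\label{eq:beta}
\end{equation}
The model error is $\eps_k=\sup_\pi(\|\widehat P_{\pi,k}-P_\pi\|+\|\widehat r_{\pi,k}-r_\pi\|)$. The Markov sampler of~\cite{peng} uses resets with full support, uniformly exploratory behavior, and centered reward noise with bounded conditional fourth moment. With batches of length $m_k$ it satisfies $\E\eps_k^2\le C/m_k$~\cite[Lemma 4.1]{peng}. These are conditions on the data and do not restrict $\mu$.

\subsection{Projected policy gradient and exact runs}
Projected policy gradient is $\pi^{k+1}=\operatorname{proj}_\Pi(\pi^k+\eta\nabla J(\pi^k))$, where $0<\eta\le1/L$ and $L$ is a Lipschitz constant of $\nabla J$ on $\Pi$. For this method we set $z^k=z(\pi^k)$ and $\eps_k=0$. An \emph{exact run} is a run of either method with $\eps_k\equiv0$ and $z^0=z(\pi^0)$. We write $G_k=G(z^k)$.

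\section{Pruning and Global Error Bounds}
\label{sec:global}
It is convenient to measure stationarity by the spread of the advantages:
\[
g_s(\pi)=\max_aA^\pi(s,a)-\min_{a\in\supp\pi_s}A^\pi(s,a),\qquad
\varrho(\pi)=\sum_s\lambda_s^\pi g_s(\pi).
\]
Lemma~\ref{lem:residual} shows that $\Rp/\sqrt{|\cA|}\le\varrho\le\sqrt{2n}\,\Rp$. Our first lemma is an entrywise perturbation bound in the spirit of~\cite{ocinneide}. Its product omits the target state, which is why $n-1$ appears in the exponents below.

\begin{lemma}[Occupancy comparison]
\label{lem:compare}
Suppose $\pi_s\ge t_s\pi'_s$ entrywise, with $t_s\in(0,1]$. For every state $u$,
\[
\lambda_u^\pi\ge(1-\gamma)\,\lambda_u^{\pi'}\prod_{s\ne u}\frac{(1-\gamma)t_s}{1-\gamma t_s},
\]
where the product runs over decision states.
\end{lemma}

For $0<\delta\le\delta_0:=(1-\gamma)/(2n|\cA|)$, call a pair $(s,a)$ \emph{heavy} if $\pi(a\mid s)\ge\delta$. The \emph{pruned policy} $\pi^\delta$ keeps the heavy actions at each state and renormalizes them.

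\begin{lemma}[Cost of pruning]
\label{lem:prune}
We have $\|\pi_s^\delta-\pi_s\|_1\le2|\cA|\delta$ for every $s$, and
$|J(\pi^\delta)-J(\pi)|\le\frac{2|\cA|}{1-\gamma}\,\delta\,\varrho(\pi)$.
\end{lemma}

Let $\cJ$ be the finite set of returns of deterministic policies, and let $\Gamma$ be the smallest distance between two of its elements. If $\cJ$ is a singleton, then $J$ is constant and we set $\Gamma=\infty$.

\begin{theorem}[Return bound without coverage]
\label{thm:return}
Every $\pi\in\Pi$ satisfies
\[
\dist(J(\pi),\cJ)\le\frac{17\,n^{3/2}|\cA|}{(1-\gamma)^3\,\Gamma^{1/(n-1)}}\;\Rp(\pi)^{n/(n-1)}.
\]
\end{theorem}

The pruned policy need not be stationary. An unused action may look attractive because of the values of states that are no longer visited. The next theorem repairs the policy at those states with no loss in the exponent.

\begin{theorem}[Rounding to exact stationarity]
\label{thm:round}
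There is a constant $C$, depending only on the MDP, such that for every $\pi\in\Pi$ some stationary policy $\pi^\circ$ satisfies
\[
\|\pi-\pi^\circ\|\le C\Rp(\pi)^{1/(n-1)},\qquad
|J(\pi)-J(\pi^\circ)|\le C\Rp(\pi)^{n/(n-1)}.
\]
On bounded sets, the distance from $z$ to the KKT set is therefore $O(G(z)^{1/(2n-2)})$.
\end{theorem}

The \emph{$n$-chain} starts at the first of $n$ decision states. At state $i$ the agent continues with probability $x_i$ and otherwise moves to an absorbing state. Continuing at state $n$ gives reward $-1$ and also leads to the absorbing state. All other rewards vanish, so $J=-\gamma^{n-1}x_1\cdots x_n$. The case $n=3$ is the example of~\cite{peng}.

\begin{proposition}[The chain is extremal]
\label{prop:chain}
On the $n$-chain, neither exponent in Theorem~\ref{thm:round} can be increased.
\end{proposition}

\section{From Combinatorial Depth to the Local Exponent}
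\label{sec:local}
Fix a stationary policy $\bar\pi$. Write $\bar A=A^{\bar\pi}$ and $\bar J=J(\bar\pi)$, and let $\bar B$ be the set of pairs with $\bar\pi(a\mid s)>0$. Pairs outside $\bar B$ are \emph{new}. A \emph{path} is a sequence $(s_0,a_0),\dots,(s_\ell,a_\ell)$ with distinct states, $\mu(s_0)>0$, and $P(s_{i+1}\mid s_i,a_i)>0$ for $i<\ell$.

\begin{definition}[Witnesses and depth]
A witness is a path on which $\bar A$ is nonzero at the last pair and zero at all earlier pairs. Its cost is one plus the number of new pairs before the last. The depth of $\bar\pi$ is
\[
h(\bar\pi)=\max_B\ \min\{\text{cost of a witness contained in }B\},
\]
where $B$ ranges over the sets of pairs that include $\bar B$ and contain a witness. If there is no witness, $h(\bar\pi)=1$. We write $h_\star$ for the largest depth of a stationary policy.
\end{definition}

The new pairs and the last pair of a witness lie at decision states, so $h_\star\le n$.

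\begin{theorem}[Depth bounds the exponent]
\label{thm:upper}
Let $h=h(\bar\pi)$. All $\pi$ near $\bar\pi$ with $J(\pi)\ne\bar J$ satisfy
$|J(\pi)-\bar J|^{1-1/h}\le C\Rp(\pi)$.
In particular, $\theta(\bar\pi)\le1-1/h\le1-1/n$.
\end{theorem}

Call a set $N$ of new pairs \emph{effective} if some policy supported in $\bar B\cup N$ has return different from $\bar J$.

\begin{theorem}[Exact exponent at local maximizers]
\label{thm:exact}
Suppose that $J$ is not constant and $\bar\pi$ is a local maximizer. Then $h(\bar\pi)$ is the largest size of an inclusion-minimal effective set, and
\[
\theta(\bar\pi)=1-1/h(\bar\pi).
\]
\end{theorem}

\begin{corollary}[Evaluating the depth]
\label{cor:depth}
\leavevmode
\begin{enumerate}
\item[(a)] If $\mu$ has full support, then $h_\star=1$.
\item[(b)] If every path meets at most $H\ge1$ decision states, then $h_\star\le H$.
\item[(c)] Fix $P,\gamma,\mu$. For every $r$ outside a finite union of hyperplanes, $h_\star\le2$ and every local maximizer has depth one.
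\item[(d)] Computing $\theta(\bar\pi)$ at a given optimal policy of a deterministic MDP is NP-hard.
\end{enumerate}
\end{corollary}

By part (c), for generic rewards the distance from $J(\pi)$ to the set of stationary returns is $O(\Rp(\pi)^2)$, with no coverage or curvature condition. Depth above two requires exact ties between deterministic policies, which are common when rewards are sparse.

\section{Last-Iterate Convergence and Complexity}
\label{sec:rates}
The algorithms enter only through the following estimate. For Bellman-ADMM it is a rearrangement of the descent analysis in~\cite{peng}.

\begin{lemma}[Descent]
\label{lem:descent}
Every run with bounded $\eps_k$ is bounded. It admits a bounded sequence $\Phi_k$ and a constant $C_\star$ such that, for $k\ge1$,
\begin{equation}
X_k:=\|z^{k+1}-z^k\|^2+G_{k+1}+|\Phi_{k+1}+J(\pi^{k+1})|
\le C_\star\big(\Phi_k-\Phi_{k+1}+C_\star(\eps_k^2+\eps_{k-1}^2)\big).
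\label{eq:descent}
\end{equation}
For exact runs, \eqref{eq:descent} also holds at $k=0$ with $\eps_{-1}=0$, all bounds are uniform in $\pi^0$, and $\Phi_k\ge-J(\pi^k)$ with equality at $k=0$.
\end{lemma}

\begin{theorem}[Last-iterate rates]
\label{thm:rates}
Suppose $\sum_{j\ge k}\eps_j^2=O(k^{-q})$ for some $q>1$. Then $z^k$ converges to a KKT point $z(\bar\pi)$. Let $h=h(\bar\pi)$, and put $\nu=\min\{q,h/(h-2)\}$ if $h\ge3$ and $\nu=q$ otherwise. Then
\[
|J(\pi^k)-J(\bar\pi)|+\sum_{j\ge k}G_j=O(k^{-\nu}),\qquad
\|z^k-z(\bar\pi)\|=O(k^{-(\nu-1)/2}).
\]
If $h=1$, then $J(\pi^k)=J(\bar\pi)$ for all large $k$. If $h\le2$ and $\eps_k\equiv0$, convergence is linear. Under Markov sampling with $m_k\ge k^b$ and $b>2$, the hypothesis holds almost surely for every $q\in(1,b-1)$.
\end{theorem}

For $h\ge3$, exact data thus give the rates $k^{-h/(h-2)}$ for the return and $k^{-1/(h-2)}$ for the iterates. Batches with $m_k\ge k^5$ give the same rates almost surely.

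\begin{theorem}[Iteration complexity]
\label{thm:complexity}
For exact runs, uniformly in $\pi^0$, as $\epsilon\to0$,
\[
\#\{k:G_k>\epsilon\}=
\begin{cases}
O(\log(1/\epsilon)),&h_\star\le2,\\
O\big(\epsilon^{-(h_\star-2)/(2h_\star-2)}\big),&h_\star\ge3.
\end{cases}
\]
\end{theorem}

This is $o(\epsilon^{-1/2})$ on every MDP. The constant depends on gaps of the instance, which the $O(\epsilon^{-1})$ bound of~\cite{peng} avoids. The improvement therefore concerns high accuracy on a fixed MDP.

\begin{theorem}[Matching lower bounds]
\label{thm:lower}
Consider exact runs of either method, with any admissible parameters.
\begin{enumerate}
\item[(a)] Every local maximizer $\bar\pi$ of depth $h\ge3$ has a neighborhood $\cU$ such that
\[
\sup_{\pi^0\in\cU}\big(J(\bar\pi)-J(\pi^k)\big)\asymp k^{-h/(h-2)},\qquad
\sup_{\pi^0\in\cU}\min\{k:G_k\le\epsilon\}\asymp\epsilon^{-(h-2)/(2h-2)}.
\]
\item[(b)] On the $n$-chain with $n\ge3$, there is a single run such that, for all large $k$,
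\[
\|z^k-z^\infty\|\asymp k^{-1/(n-2)},\qquad
|J(\pi^k)-J(\pi^\infty)|\asymp k^{-n/(n-2)},\qquad
G_k\ge ck^{-(2n-2)/(n-2)}.
\]
\end{enumerate}
\end{theorem}

\section{Policies with Shared Parameters}
The stability argument of~\cite{peng} extends to smooth policy parameterizations. The bound on degeneracy does not, even if the only change is that several states use the same probability.

\begin{proposition}[Exponential degeneracy]
\label{prop:shared}
For every $d\ge1$ there is an MDP with $9d+1$ decision states, at most three on any path, with the following property. Each decision state has two actions. One can assign to each such state a coordinate of a parameter in $[0,1]^{4d+1}$, used as the probability of its first action, so that the return has a stationary parameter with {\L}ojasiewicz exponent at least $1-2^{-d}$.
\end{proposition}

With unrestricted tabular policies, the same MDP has exponent at most $2/3$ by Corollary~\ref{cor:depth}(b).

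\section{Conclusion}
Without coverage, a small KKT residual still places a tabular policy near an exactly stationary one, and the chain gives the worst possible exponents. At a local maximizer, a single integer determines the exponent and, when it is at least three, the worst-case local rate of both algorithms. At other stationary policies we prove only an upper bound on the exponent, and an exact formula there remains open.

\appendix
\section{Proof Map, Conventions, and Two Reusable Lemmas}
Appendix~\ref{app:global} proves the pruning estimate and the global bounds. Appendix~\ref{app:local} applies pruning near one stationary policy. Appendix~\ref{app:rates} combines these results with descent, and Appendix~\ref{app:shared} treats shared parameters.

Positive constants $c,C$ may change between lines. They depend on the MDP and the algorithm parameters, on $\bar\pi$ in local statements, and on the run in Theorem~\ref{thm:rates}. The vector $\e_a$ is the point mass at $a$. The performance difference identity~\cite{kl} reads
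\begin{equation}
J(\pi')-J(\pi)=\sum_s\lambda_s^{\pi'}\langle\pi'_s,A^\pi(s,\cdot)\rangle .
\label{eq:pd}
\end{equation}
The occupancy $q^\pi(s,a)=\lambda_s^\pi\pi(a\mid s)$ is a convex combination of occupancies of deterministic policies supported in $\supp\pi$, and $J(\pi)=\langle q^\pi,r\rangle$~\cite[Section 6.9]{puterman}. Let $\mu_+$ and $p_+$ be the smallest positive entries of $\mu$ and $P$, and put $c_0=\mu_+(\gamma p_+)^{|\cS|}$. Every path gives
\begin{equation}
\lambda^\pi_{s_\ell}\ge c_0\prod_{i<\ell}\pi(a_i\mid s_i).
\label{eq:path}
\end{equation}
Since $\langle\pi_s,A^\pi(s,\cdot)\rangle=0$, we have $A^\pi(s,a)\le g_s$ for all $a$, and $|A^\pi(s,a)|\le g_s$ for $a\in\supp\pi_s$.

\begin{lemma}[Comparison of residuals]
\label{lem:residual}
We have $\Rp/\sqrt{|\cA|}\le\varrho\le\sqrt{2n}\,\Rp$. On bounded sets, $\|z-z(\pi)\|+\Rp(\pi)\le C\sqrt{G(z)}$.
\end{lemma}
\begin{proof}
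The normal cone at $\pi_s$ consists of the vectors $w$ that attain their maximum at every supported action. Let $R_s$ be the distance from $\lambda_s^\pi Q^\pi(s,\cdot)$ to this cone, so that $\Rp^2=\sum_sR_s^2$. Let $b$ maximize $Q^\pi(s,\cdot)$ and let $a$ minimize it over $\supp\pi_s$. Every normal $w$ satisfies $\langle\lambda^\pi_sQ^\pi(s,\cdot)-w,\e_b-\e_a\rangle\ge\lambda^\pi_sg_s$, so $\lambda^\pi_sg_s\le\sqrt2R_s$. The choice $w=\lambda^\pi_s\min\{Q^\pi(s,\cdot),Q^\pi(s,a)\}$ gives $R_s\le\sqrt{|\cA|}\lambda^\pi_sg_s$. Summing over the $n$ decision states proves the first claim.

For the second, use $V-V^\pi=M_\pi^{-1}R(\pi,V)$ and $\lambda-\lambda^\pi=M_\pi^{-\trans}(M_\pi^\trans\lambda-\mu)$, together with the local Lipschitz continuity of $(V,\lambda)\mapsto\lambda_sQ_V(s,a)$.
\end{proof}

\begin{lemma}[A scalar recursion]
\label{lem:scalar}
Let $p>2$, $a=p/(2p-2)$, and $q>0$. Suppose $E_k\ge0$ is nonincreasing and $E_{k+1}\le C(k^{-q}+(E_k-E_{k+1})^a)$ for $k\ge k_0\ge1$. Then $E_k\le C'k^{-\nu}$ for $k\ge k_0$, where $\nu=\min\{q,p/(p-2)\}$ and $C'$ depends only on $C,p,q,k_0$ and a bound on $E_{k_0}$.
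\end{lemma}
\begin{proof}
Some $j\in[k,2k)$ has $E_j-E_{j+1}\le E_k/k$. Hence $E_{2k}\le C(k^{-q}+(E_k/k)^a)$. Put $u_k=k^\nu E_k$. Since $\nu\le q$ and $\nu\le a(\nu+1)$, we get $u_{2k}\le2^\nu C(1+u_k^a)$. As $a<1$, the sequence $u_{2^ik_0}$ is bounded. Monotonicity of $E_k$ covers the other indices.
\end{proof}

\section{Global Error Bounds}
\label{app:global}
\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Kill the chain with probability $1-\gamma$ at each step, and let $f^\pi$ be the probability of reaching $u$. Then $f^\pi\le\lambda_u^\pi\le f^\pi/(1-\gamma)$, and $f^\pi$ does not depend on $\pi_u$. Put $\psi(t)=(1-\gamma)t/(1-\gamma t)\le1$. By changing one state at a time, it suffices to prove $f^\pi\ge\psi(t)f^{\pi'}$ when the policies differ only at one state $s\ne u$ and $\pi_s\ge t\pi'_s$.

Decomposing at visits to $s$ gives $f^\pi=f_0+f_1x/(1-y)$. Here $f_0$ and $f_1$ are the probabilities that the first visit to $\{u,s\}$ is at $u$ and at $s$, respectively. They do not depend on $\pi_s$. The numbers $x$ and $y$ are the probabilities that, after leaving $s$, the next visit to $\{u,s\}$ is at $u$ and at $s$. Both are linear in $\pi_s$ with nonnegative coefficients, so $x\ge tx'$ and $y\ge ty'$. Since $y'\le\gamma$,
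\[
\frac x{1-y}\ge\frac{t(1-y')}{1-ty'}\cdot\frac{x'}{1-y'}\ge\psi(t)\frac{x'}{1-y'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
At most $|\cA|\delta$ of the mass is removed at each state. This gives the first claim and $\pi_s\ge(1-|\cA|\delta)\pi_s^\delta$. Since $1-\psi(t)\le(1-t)/(1-\gamma)$ and $\delta\le\delta_0$, the product in Lemma~\ref{lem:compare} is at least $1/2$. Thus $\lambda^{\pi^\delta}\le2\lambda^\pi/(1-\gamma)$. The oscillation of $A^\pi(s,\cdot)$ on $\supp\pi_s$ is at most $g_s$, so
\[
|\langle\pi^\delta_s,A^\pi(s,\cdot)\rangle|=|\langle\pi^\delta_s-\pi_s,A^\pi(s,\cdot)\rangle|\le|\cA|\delta g_s .
\]
Now apply \eqref{eq:pd}.
\end{proof}
\paragraph{Role.} A Taylor expansion would leave an error $O(\delta^2)$, which is too large for our choice of $\delta$. This lemma has no such term.

\begin{proof}[Proof of Theorem~\ref{thm:return}]
Write $q^\pi=\sum_\sigma w_\sigma q^\sigma$ as a convex combination over deterministic policies. By \eqref{eq:pd},
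\begin{equation}
\dist(J(\pi),\cJ)\le\sum_\sigma w_\sigma|J(\sigma)-J(\pi)|\le\sum_{s,a}q^\pi(s,a)|A^\pi(s,a)|\le\varrho .
\label{eq:crude}
\end{equation}
We may therefore assume $\varrho>0$ and $\Gamma<\infty$. Set $\delta=\big(3\varrho/((1-\gamma)^n\Gamma)\big)^{1/(n-1)}$.

Suppose $\delta\le\delta_0$, and let $\sigma$ be a deterministic policy that uses only heavy pairs. Then $\pi_s\ge\delta\sigma_s$. Lemma~\ref{lem:compare} gives $\lambda_u^\pi\ge(1-\gamma)^n\delta^{n-1}\lambda^\sigma_u$ at every decision state $u$. By \eqref{eq:pd},
\[
|J(\sigma)-J(\pi)|\le\frac{\varrho}{(1-\gamma)^n\delta^{n-1}}=\frac\Gamma3 .
\]
All such $\sigma$ thus have the same return. Since $J(\pi^\delta)$ is an average of these returns, it lies in $\cJ$. Lemma~\ref{lem:prune} gives $\dist(J(\pi),\cJ)\le\varrho\delta/\delta_0$. If $\delta>\delta_0$, the same inequality follows from \eqref{eq:crude}.

Finally substitute $\varrho\le\sqrt{2n}\Rp$, and use $(3\sqrt{2n})^{1/(n-1)}\le6$, $n/(n-1)\le2$, and $12\sqrt2<17$.
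\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
We construct the value function of $\pi^\circ$ first and the policy afterwards.

\textbf{Part (a): constants.}
Consider the finitely many systems in a vector $W$ formed from inequalities $A_W(s,a)\le0$ and $A_W(s,a)\ge0$. The \emph{violation} of a system at $V$ is the largest amount by which one of its inequalities fails. For an unsolvable system the violation has a positive minimum, because a linear program that is bounded below attains its value. For a solvable system, Hoffman's theorem~\cite{hoffman} bounds the distance to the solution set by a constant times the violation. Hence there are $v_\star>0$ and $K\ge1$ with the following property. Any of these systems with violation at most $v\le v_\star$ at $V$ has a solution $W$ with $\|A_W-A_V\|_\infty\le Kv$.

If $\varrho=0$, take $\pi^\circ=\pi$. Otherwise define $\delta$ by $\delta^{n-1}=(2K)^n\varrho/(c_0v_\star)$. If $\delta>\delta_0$, then $\varrho$ is bounded below by a constant and any optimal policy serves as $\pi^\circ$. So assume $\delta\le\delta_0$.

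Let $U$ be the set of states visited by $\pi^\delta$, and let $n_U$ be the number of decision states in $U$. If $n_U=0$, then $\pi$ visits no decision state and $\varrho=0$. So $n_U\ge1$. By \eqref{eq:path}, each decision state in $U$ has $\lambda^\pi_s\ge c_0\delta^{n_U-1}$. Thus
\[
g_s\le v_0:=\varrho/(c_0\delta^{n_U-1})\qquad(s\in U).
\]

\textbf{Part (b): a gap among the other states.}
Let $\omega_s$ be the largest value of $|A^\pi(s,a)|$ over heavy actions, and put $v_j=(2K/\delta)^jv_0$. Let $Y_0$ consist of $U$ and all single-action states. Given $Y_j$, if some $s\notin Y_j$ has $\omega_s\le v_{j+1}$, add one such state to obtain $Y_{j+1}$. The process stops at a set $Y=Y_j$ with $j\le n-n_U$. Then
\[
v_j\le\frac{(2K)^n\varrho}{c_0\delta^{n-1}}=v_\star,\qquad
\omega_s>2Kv_j/\delta\quad(s\notin Y).
\]
Consider the following system:
\begin{enumerate}
\item[(i)] $A_W(s,a)\le0$ for $s\in U$ and all $a$;
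\item[(ii)] $A_W(s,a)=0$ for $s\in Y$ and heavy $a$;
\item[(iii)] for $s\notin Y$, $A_W(s,a)\ge0$ if $A^\pi(s,a)>0$, and $A_W(s,a)\le0$ if $A^\pi(s,a)<0$.
\end{enumerate}
Its violation at $V^\pi$ is at most $v_j$. It therefore has a solution $W$ with $\|A_W-A^\pi\|_\infty\le\zeta:=Kv_j$.

\textbf{Part (c): a policy with value $W$.}
For $s\in Y$ set $\pi^\circ_s=\pi^\delta_s$. By (ii), $\langle\pi^\circ_s,A_W(s,\cdot)\rangle=0$.

For $s\notin Y$, choose a heavy action $a$ with $|A^\pi(s,a)|=\omega_s$. Suppose $A^\pi(s,a)>0$; the other case follows by reversing all signs. Then $A_W(s,a)>2\zeta/\delta-\zeta\ge\zeta/\delta$. Some action $b$ has $A^\pi(s,b)<0$, so $A_W(s,b)\le0$ by (iii). Also $|\langle\pi_s,A_W(s,\cdot)\rangle|\le\zeta$. Both
\[
\pi_s+\delta(\e_b-\e_a)\qquad\text{and}\qquad(1-\delta)\pi_s+\delta\e_a
\]
are probability vectors. The mean of $A_W(s,\cdot)$ is nonpositive under the first and nonnegative under the second. Let $\pi^\circ_s$ be a convex combination of the two with mean zero. Then $\|\pi_s^\circ-\pi_s\|_1\le2\delta$.

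We have shown that $R(\pi^\circ,W)=0$, so $W=V^{\pi^\circ}$. Since $\pi^\circ$ and $\pi^\delta$ agree on $U$, they have the same occupancy and return. By (i) and (ii), $g_s(\pi^\circ)=0$ on $U$. Hence $\varrho(\pi^\circ)=0$ and $\pi^\circ$ is stationary. Lemma~\ref{lem:prune} gives $\|\pi-\pi^\circ\|\le C\delta$ and $|J(\pi)-J(\pi^\circ)|\le C\delta\varrho$, which are the two bounds. The statement about $z$ follows from Lemma~\ref{lem:residual} and the Lipschitz continuity of $\pi\mapsto z(\pi)$.
\end{proof}
\paragraph{Role.} Visited states cost $n_U-1$ powers of $\delta$ and unvisited states cost at most $n-n_U$. The total is $n-1$, as in Theorem~\ref{thm:return}.

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
If all $x_i>0$, decreasing one of them increases $J$ to first order. So every stationary policy has some $x_i=0$ and return zero. The policy $x=(t,\dots,t)$ is at distance at least $t$ from all of them. It has return $-\gamma^{n-1}t^n$ and $\Rp=O(t^{n-1})$.
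\end{proof}

\section{Local Exponents}
\label{app:local}
If $\bar A\equiv0$, then $J$ is constant. Otherwise let $2\alpha$ be the smallest nonzero value of $|\bar A|$, and let $2b_0$ be the smallest positive entry of $\bar\pi$. Fix a closed ball $\cO$ in $\Pi$ around $\bar\pi$ such that every $\pi\in\cO$ has $\pi\ge b_0$ on $\bar B$ and $\|V^\pi-V^{\bar\pi}\|_\infty\le\alpha/2$. Then $\|A^\pi-\bar A\|_\infty\le\alpha$.

\begin{lemma}[Witnesses detect changes of return]
\label{lem:witness}
A set $B\supseteq\bar B$ contains a witness if and only if it supports a policy with return different from $\bar J$.
\end{lemma}
\begin{proof}
If $\pi$ is supported in $B$ and $J(\pi)\ne\bar J$, then \eqref{eq:pd} shows that $\pi$ reaches a pair with $\bar A\ne0$. A shortest path in $B$ to such a pair is a witness.

Conversely, take a witness in $B$ and $t\in(0,1]$. At each of its new pairs and at its last pair, replace $\bar\pi_{s_i}$ by $(1-t)\bar\pi_{s_i}+t\e_{a_i}$. Call the result $\pi(t)$. By \eqref{eq:pd},
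\begin{equation}
J(\pi(t))-\bar J=t\,\lambda^{\pi(t)}_{s_\ell}\,\bar A(s_\ell,a_\ell),
\label{eq:witness}
\end{equation}
and $\lambda^{\pi(t)}_{s_\ell}>0$ by \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\pi\in\cO$ with $J(\pi)\ne\bar J$, and let $\delta\le\delta_1:=\min\{\delta_0,b_0\}$. The heavy pairs include $\bar B$. If they contain a witness, they contain one of cost at most $h$. Its last pair is supported by $\pi$ and has $|A^\pi|\ge\alpha$. By \eqref{eq:path},
\begin{equation}
\varrho\ge\lambda^\pi_{s_\ell}g_{s_\ell}\ge c_1\delta^{h-1},\qquad c_1=\alpha c_0b_0^{|\cS|}.
\label{eq:detect}
\end{equation}
For small enough $\delta$ the heavy pairs are all of $\supp\pi$, which contains a witness by Lemma~\ref{lem:witness}. So $\varrho>0$. If $h=1$, then $\varrho\ge c_1$, which is the claim.

For $h\ge2$, take $\delta=(2\varrho/c_1)^{1/(h-1)}$. If $\delta>\delta_1$, then $\varrho$ is bounded below and the claim is immediate. Otherwise \eqref{eq:detect} fails, so the heavy pairs contain no witness and $J(\pi^\delta)=\bar J$. Lemma~\ref{lem:prune} gives $|J(\pi)-\bar J|\le C\varrho^{h/(h-1)}$.
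\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Shrink $\cO$ so that $J\le\bar J$ on it, and write $h=h(\bar\pi)$.

\textbf{Part (a): the formula for $h$.}
By \eqref{eq:witness}, every witness ends with $\bar A<0$. Its last pair is new. Otherwise $\langle\bar\pi_{s_\ell},\bar A(s_\ell,\cdot)\rangle=0$ would give an action of positive advantage at $s_\ell$, and hence a witness ending with $\bar A>0$. The cost of a witness is thus its number of new pairs. By Lemma~\ref{lem:witness}, the least cost of a witness in $\bar B\cup N$ is the least size of an effective subset of $N$. Maximizing over $N$ gives the formula.

Fix a minimal effective set $N$ of size $h$. By minimality, it is the set of new pairs of a witness. Let $\pi(t)$ be the policy built from this witness in Lemma~\ref{lem:witness}.

\textbf{Part (b): an upper estimate.}
Give the $h$ pairs of $N$ separate mixing weights $t_1,\dots,t_h$. Then $J-\bar J$ is smooth on $[0,1]^h$, and by minimality it vanishes whenever some $t_i=0$. It therefore equals the integral of its mixed derivative $\partial_1\cdots\partial_hJ$ over $\prod_i[0,t_i]$. Hence
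\begin{equation}
\bar J-J(\pi(t))\le C_1t^h .
\label{eq:above}
\end{equation}

\textbf{Part (c): a lower estimate.}
Run a policy $\pi\in\cO$, and let $T$ be the first time at which it plays a pair with $\bar A\ne0$. Put $\gamma^\infty=0$. The Markov property gives the first identity below. The second follows by telescoping, because $\bar A(S_i,A_i)=0$ for $i<T$:
\[
J(\pi)=\E\Big[\sum_{i<T}\gamma^ir(S_i,A_i)+\gamma^TQ^\pi(S_T,A_T)\Big],\qquad
\bar J=\E\Big[\sum_{i<T}\gamma^ir(S_i,A_i)+\gamma^TV^{\bar\pi}(S_T)\Big].
\]
If $T<\infty$, erasing loops gives a witness ending at $(S_T,A_T)$. So $\bar A(S_T,A_T)\le-2\alpha$ and $Q^\pi(S_T,A_T)-V^{\bar\pi}(S_T)\le-\alpha$. Thus $\bar J-J(\pi)\ge\alpha\E\gamma^T$. Keeping only the event that the process follows the fixed witness, we get
\begin{equation}
\pi\in\cO\ \text{ and }\ \pi\ge t/2\text{ on }N
\quad\Longrightarrow\quad\bar J-J(\pi)\ge ct^h .
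\label{eq:below}
\end{equation}

\textbf{Part (d): a nearby policy with small residual.}
As in Ekeland's principle, let $\hat\pi$ maximize $J(\pi)-4C_1t^{h-2}\|\pi-\pi(t)\|^2$ over $\cO$, for small $t$. Comparison with $\pi(t)$ and \eqref{eq:above} give $\|\hat\pi-\pi(t)\|\le t/2$. The constraint defining the ball is then inactive, and the first-order condition gives $\Rp(\hat\pi)\le4C_1t^{h-1}$. By \eqref{eq:below}, $\bar J-J(\hat\pi)\ge ct^h$. Letting $t\to0$ shows $\theta(\bar\pi)\ge1-1/h$. Theorem~\ref{thm:upper} gives equality.
\end{proof}
\paragraph{Role.} Estimates \eqref{eq:above} and \eqref{eq:below} also supply the slow initial policies in Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
(a) The last pair of any witness is itself a witness, of cost one.

(b) The cost of a witness is at most its number of decision states.

(c) Exclude the hyperplanes $\langle q^\sigma-q^{\sigma'},r\rangle=0$, where $\sigma,\sigma'$ are deterministic and $q^\sigma\ne q^{\sigma'}$. Let $B\supseteq\bar B$ contain a witness. By stationarity, supported pairs at visited states have $\bar A=0$, so the witness has a first new pair $(s,a)$. Take two deterministic policies in $B'=\bar B\cup\{(s,a)\}$ that follow the witness up to $s$, where one plays $a$ and the other does not. Their occupancies differ, and so do their returns. By Lemma~\ref{lem:witness}, $B'\subseteq B$ contains a witness. It has just one new pair, so its cost is at most two. At a local maximizer that pair comes last, and the cost is one.

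(d) Take a directed graph with $m\ge2$ vertices, a source $u$, and a target $v\ne u$. Start at $u$. Give each vertex a stop action leading to an absorbing state, and give each vertex other than $v$ one action per outgoing arc. Give $v$ one further action with reward $-1$ that leads to the absorbing state. All other rewards vanish. The policy that always stops is optimal. Its minimal effective sets are the simple paths from $u$ to $v$, each together with the penalized action. Its exponent is therefore $1-1/m$ exactly when there is a Hamiltonian path from $u$ to $v$.
\end{proof}

\section{Descent, Rates, and Lower Bounds}
\label{app:rates}
\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $\Delta\pi_{k+1}=\pi^{k+1}-\pi^k$, and similarly for $V$ and $\lambda$, with $\Delta V_0=0$. For projected policy gradient take $\Phi_k=-J(\pi^k)$. Smoothness and the projection condition give $\Phi_k-\Phi_{k+1}\ge\|\Delta\pi_{k+1}\|^2/(2\eta)$ and $\Rp(\pi^{k+1})\le(L+1/\eta)\|\Delta\pi_{k+1}\|$. Since $z(\cdot)$ is Lipschitz, the claims follow.

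For Bellman-ADMM we repeat the argument of~\cite{peng}. With the empirical model evaluated at $\pi^{k+1}$, the value and dual steps give
\[
\widehat M^\trans\lambda^{k+1}=\mu-\eta_V^{-1}\Delta V_{k+1},\qquad
\widehat MV^{k+1}=\widehat r+\beta^{-1}\Delta\lambda_{k+1}.
\]
The maxima $\mathsf v$ of $\|V^j\|$ and $\mathsf l$ of $\|\lambda^j\|$ over $j\le k$ thus satisfy $\mathsf l\le C+2\bar\kappa\mathsf v/\eta_V$ and $\mathsf v\le C+2\bar\kappa\mathsf l/\beta$. Since $4\bar\kappa^2<\beta\eta_V$, the run is bounded. Consequently
\begin{equation}
\lambda^{k+1}-\lambda^{\pi^{k+1}}=-\eta_V^{-1}M_{\pi^{k+1}}^{-\trans}\Delta V_{k+1}+O(\eps_k),\qquad
R(\pi^{k+1},V^{k+1})=\beta^{-1}\Delta\lambda_{k+1}+O(\eps_k).
\label{eq:dual}
\end{equation}
Put $\xi_k=\eps_k^2+\eps_{k-1}^2$. Subtracting the first identity at consecutive indices gives
\[
\|\Delta\lambda_{k+1}\|^2\le4\bar\kappa^4L_M^2\|\mu\|^2\|\Delta\pi_{k+1}\|^2
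+4\bar\kappa^2\eta_V^{-2}\big(\|\Delta V_{k+1}\|^2+\|\Delta V_k\|^2\big)+C\xi_k .
\]
The gradient of $\widehat\cL_{\beta,k}-\cL_\beta$ is $O(\eps_k)$ on bounded sets. By Young's inequality, the primal steps lower $\cL_\beta$ by at least $\|\Delta\pi_{k+1}\|^2/(4\eta_\pi)+\|\Delta V_{k+1}\|^2/(4\eta_V)-C\eps_k^2$. The dual step raises it by at most $\frac3{2\beta}\|\Delta\lambda_{k+1}\|^2+C\eps_k^2$. With $\Phi_k=\cL_\beta(z^k)+\|\Delta V_k\|^2/(8\eta_V)$, condition \eqref{eq:beta} yields
\[
\Phi_k-\Phi_{k+1}\ge D_k-C\xi_k,\qquad
D_k:=\frac{\|\Delta\pi_{k+1}\|^2}{20\eta_\pi}+\frac{\|\Delta V_{k+1}\|^2+\|\Delta V_k\|^2}{40\eta_V}.
\]

It remains to show $X_k\le C(D_k+\xi_k)$. The step length has already been bounded. The optimality condition of the policy step is the policy KKT condition at $(V^k,\lambda^{k+1}-\beta\widehat M\Delta V_{k+1})$, up to $\eta_\pi^{-1}\Delta\pi_{k+1}+O(\eps_k)$. Together with \eqref{eq:dual}, this bounds $G_{k+1}$. The last term of $X_k$ is bounded by \eqref{eq:dual} and the identity
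\[
\cL_\beta(z)+J(\pi)=\langle\lambda-\lambda^\pi,R(\pi,V)\rangle+\tfrac\beta2\|R(\pi,V)\|^2 .
\]
For an exact run, the first identity in \eqref{eq:dual} also holds at index zero, and $z^0$ ranges over a compact set. So the argument covers $k=0$ and is uniform. Moreover, with $R_k=R(\pi^k,V^k)$,
\[
\Phi_k+J(\pi^k)\ge-\frac{\bar\kappa}{\eta_V}\|\Delta V_k\|\|R_k\|+\frac\beta2\|R_k\|^2+\frac{\|\Delta V_k\|^2}{8\eta_V}\ge0,
\]
because $\beta\eta_V\ge4\bar\kappa^2$.
\end{proof}
\paragraph{Role.} The potential differs from $-J$ by at most a constant times the preceding decrease and the sampling error. Inequalities for $J$ can therefore be applied to it directly.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $T_k=C_\star\sum_{j\ge k}\xi_j=O(k^{-q})$. By \eqref{eq:descent}, $\Phi_k+T_k$ decreases to a limit $-J_\infty$. Put $E_k=\Phi_k+T_k+J_\infty$, so that $X_k\le C_\star(E_k-E_{k+1})$. Then $G_k\to0$ and $J(\pi^k)\to J_\infty$. By Theorem~\ref{thm:return} and Lemma~\ref{lem:residual}, $J_\infty\in\cJ$. For large $k$ it is the nearest element of $\cJ$ to $J(\pi^k)$, so
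\begin{equation}
|J(\pi^k)-J_\infty|\le CG_k^{a},\qquad a=p/(2p-2),
\label{eq:loj}
\end{equation}
with $p=\max\{n,3\}$. Hence
\begin{equation}
E_{k+1}\le T_{k+1}+X_k+CX_k^a\le T_{k+1}+C(E_k-E_{k+1})^a .
\label{eq:rec}
\end{equation}
Lemma~\ref{lem:scalar} gives $E_k=O(k^{-\nu_p})$ with $\nu_p=\min\{q,p/(p-2)\}>1$. By Cauchy--Schwarz,
\[
\sum_{j=k}^{2k-1}\|z^{j+1}-z^j\|\le\sqrt{kC_\star E_k}=O(k^{-(\nu_p-1)/2}).
\]
Summing over dyadic blocks shows that $z^k$ converges at this rate. The normal cone has closed graph, so the limit is a KKT point $z(\bar\pi)$, and $J(\bar\pi)=J_\infty$. Also $\sum_{j>k}G_j\le C_\star E_k$ and $|J(\pi^{k+1})-J_\infty|\le X_k+E_{k+1}+T_{k+1}$.

Theorem~\ref{thm:upper} now gives \eqref{eq:loj} for every real $p\ge\max\{h,2\}$. Repeat the argument with $p=h$ if $h\ge3$, and with $p>2$ close to $2$ otherwise. This proves the stated rates. If $h\le2$ and $T_k=0$, then \eqref{eq:rec} holds with $a=1$, so $E_k$ and the steps decay geometrically. If $h=1$, Theorem~\ref{thm:upper} and $\Rp(\pi^k)\to0$ force $J(\pi^k)=J(\bar\pi)$ eventually.

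Under Markov sampling, $\E\sum_kk^q\eps_k^2<\infty$ for $q<b-1$. The series is then finite almost surely, which gives the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Let $p=\max\{h_\star,2\}$ and $a=p/(2p-2)\le1$. Since $\Rp$ is lower semicontinuous, the stationary set is compact. Cover it by finitely many open neighborhoods from Theorem~\ref{thm:upper}. Outside their union, $\Rp$ is bounded below by a positive constant. Stationary returns lie in $\cJ$, so $\dist(J(\pi),\cJ)\le C\Rp(\pi)^{2a}$ on $\Pi$.

With $d_k=\Phi_k-\Phi_{k+1}\le C$, Lemma~\ref{lem:descent} gives $\dist(-\Phi_{k+1},\cJ)\le Cd_k^a$. Consider the indices with $d_k\in(x,2x]$. Their intervals $[-\Phi_k,-\Phi_{k+1}]$ have disjoint interiors, have length greater than $x$, and lie within $Cx^a$ of the finite set $\cJ$. So there are at most $Cx^{a-1}$ such indices. If $G_{k+1}>\epsilon$, then $d_k>\epsilon/C_\star$. Summing over dyadic $x$ between $\epsilon/C_\star$ and $C$ gives $O(\epsilon^{a-1})$ if $a<1$, and $O(\log(1/\epsilon))$ if $a=1$.
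\end{proof}

\begin{lemma}[Trapping]
\label{lem:trap}
Let $\bar\pi$ be a local maximizer of depth $h\ge3$, and put $E_k=\Phi_k+\bar J$. There is a neighborhood $\cU$ of $\bar\pi$ such that all exact runs from $\cU$ satisfy $\pi^k\in\cO$ and, with uniform constants,
\[
0\le\bar J-J(\pi^k)\le E_k\le C(k+1)^{-h/(h-2)},\qquad
\sum_{j\ge k}\|z^{j+1}-z^j\|\le CE_k^{1/h}.
\]
\end{lemma}
\begin{proof}
The exact update is continuous and fixes every KKT point, because its subproblems are strongly convex quadratic programs over fixed sets. Choose a ball around $z(\bar\pi)$ whose points and their images have policies in $\cO$. While $z^j$ is in this ball, $E_j\ge E_{j+1}\ge\bar J-J(\pi^{j+1})\ge0$. As in \eqref{eq:rec}, $E_{j+1}\le C(E_j-E_{j+1})^{h/(2h-2)}$. We claim that
\[
\sqrt{E_j-E_{j+1}}\le C\big(E_j^{1/h}-E_{j+1}^{1/h}\big).
\]
If $E_{j+1}\le E_j/2$, this holds because $E_j$ is bounded. Otherwise $E_j^{1-1/h}\le C\sqrt{E_j-E_{j+1}}$, and the claim follows from the concavity bound $E_j^{1/h}-E_{j+1}^{1/h}\ge h^{-1}E_j^{1/h-1}(E_j-E_{j+1})$.

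By \eqref{eq:descent}, the distance traveled up to and including a first exit from the ball is at most $CE_0^{1/h}$. Since $E_0=\bar J-J(\pi^0)$, no exit occurs if $\cU$ is small. Summing the claim from $k$ gives the length bound, and Lemma~\ref{lem:scalar} gives the rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Part (a).}
The upper bounds follow from Lemma~\ref{lem:trap} and $\min_{k<j\le2k}G_j\le C_\star E_k/k$. For the lower bounds, start at the policy $\pi(t)$ in \eqref{eq:above}, so that $E_0\le C_1t^h$. By \eqref{eq:descent} and Cauchy--Schwarz,
\[
\|\pi^k-\pi^0\|\le\sqrt{kC_\star E_0}\le t/2\qquad\text{for }k\le t^{2-h}/(4C_\star C_1).
\]
For these $k$, \eqref{eq:below} gives $\bar J-J(\pi^k)\ge ct^h$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:residual} then give $G_k\ge ct^{2h-2}$. Choose $t$ to be a suitable multiple of $k^{-1/(h-2)}$ for the first claim, and of $\epsilon^{1/(2h-2)}$ for the second.

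\textbf{Part (b): a run converging to $x=0$.}
On the chain, $x=0$ is a maximizer of depth $n$ with $\bar J=0$. Put $f(x)=-J=\gamma^{n-1}\prod_ix_i$. For small $t$, the simplex $\Sigma=\{x\ge0:\|x\|_1=t\}$ lies in $\cU$. By Lemma~\ref{lem:trap}, runs from $\Sigma$ converge uniformly. The limit map $\Lambda:x^0\mapsto x^\infty$ is therefore continuous, and $f(\Lambda(x))=0$. Points of the relative boundary of $\Sigma$ are optimal and hence fixed. If $\Lambda$ never vanished, then $t\Lambda/\|\Lambda\|_1$ would retract $\Sigma$ onto its boundary, contrary to Brouwer's theorem. Fix a run from $\Sigma$ with $x^k\to0$, and put $y_k=\|x^k\|_1$. Lemma~\ref{lem:trap} gives
\begin{equation}
y_k\le C\|z^k-z^\infty\|\le CE_k^{1/n}\le Ct,
\label{eq:y}
\end{equation}
with constants independent of $t$. It also gives all the upper bounds in the statement.

\textbf{Part (b): the iterates are slow.}
Let $\varkappa=C_\star/(1+C_\star)<1$. Inequality \eqref{eq:descent} implies
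\begin{equation}
E_{k+1}\le\varkappa E_k+(1-\varkappa)f(x^{k+1}),\qquad
\|x^{k+j}-x^k\|_1\le C\sqrt{jE_k}.
\label{eq:cone}
\end{equation}
We show by induction that $y_k>0$ and $E_k\le2y_k^n$. This holds at $k=0$. If it holds at $k$, then \eqref{eq:y}, \eqref{eq:cone}, and $n\ge3$ give $y_{k+1}\ge(1-C\sqrt t)y_k\ge y_k/2$. For small $t$,
\[
E_{k+1}\le\big(2\varkappa(1-C\sqrt t)^{-n}+1-\varkappa\big)y_{k+1}^n\le2y_{k+1}^n .
\]
By \eqref{eq:cone}, there is now a constant $c_2>0$ such that $y_{i+j}\ge y_i/2$ whenever $j\le c_2y_i^{2-n}$. Given a large $k$, put $u=(c_2/k)^{1/(n-2)}<t$, and let $i$ be the first index with $y_i\le u$. Then $y_i>u/2$. If $i>k$, we have $y_k>u$. Otherwise $k-i\le c_2y_i^{2-n}$, so $y_k\ge u/4$. Thus $y_k\ge ck^{-1/(n-2)}$.

\textbf{Part (b): the return and the residual are slow.}
By \eqref{eq:y}, $E_k\ge c_3y_k^n$ for some $c_3>0$. Fix $m$ with $2\varkappa^m\le c_3/2$. For $j\le m$ we have $\|x^{k+j}-x^k\|_1=O(y_k^{n/2})=o(y_k)$, so $f(x^{k+j})=f(x^k)+o(y_k^n)$. Iterating the first inequality in \eqref{eq:cone} gives
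\[
(c_3-o(1))y_k^n\le E_{k+m}\le2\varkappa^my_k^n+f(x^k)+o(y_k^n).
\]
Hence $f(x^k)\ge ck^{-n/(n-2)}$ for large $k$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:residual} give $G_k\ge cf(x^k)^{2-2/n}$, which is the last claim.
\end{proof}
\paragraph{Role.} Part (a) shows that the depth is the right parameter at each local maximizer. Part (b) shows that the rates in Theorem~\ref{thm:rates} cannot be improved even with constants that depend on the run.

\section{Shared Parameters}
\label{app:shared}
\begin{proof}[Proof of Proposition~\ref{prop:shared}]
We adapt the classical repeated-squaring example; see~\cite{kollar}. On $[0,1]^{4d+1}$ let
\[
F=x_{d+1}+\sum_{i=1}^d\big[y_i(x_iu_i-x_{i+1})+w_i(x_i-u_i)\big].
\]
This polynomial has $4d+1$ monomials, each with coefficient $\pm1$ and degree at most three. Their degrees sum to $9d+1$. For a monomial of degree $j$, build a chain of $j$ decision states whose continuation probabilities are its variables. Give the final continuation the reward $\pm(4d+1)\gamma^{1-j}$, with the sign of the monomial. If $\mu$ is uniform on the first states of these chains, the return is $F$.

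For $0\le t\le1/2$, set $x_i=t^{2^{i-1}}$, $u_i=x_i$, $y_i=\prod_{j=i+1}^d2x_j$, and $w_i=y_ix_i$. The derivatives of $F$ in $y_i$, $w_i$, and $u_i$ vanish on this curve. So do $\partial_{x_{d+1}}F=1-y_d$ and, for $2\le i\le d$, $\partial_{x_i}F=2y_ix_i-y_{i-1}$. What remains is
\[
F=t^{2^d},\qquad\partial_{x_1}F=2y_1x_1=2^dt^{2^d-1}.
\]
The point $t=0$ is therefore stationary. The residual on the curve is at most $2^dt^{2^d-1}$, so any valid exponent $\theta$ satisfies $2^d\theta\ge2^d-1$.
\end{proof}

\end{document}
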